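# SUBLINEAR SAMPLE SIZES FOR EXPECTED RESIDUAL MINIMIZATION IN STOCHASTIC MIXED VARIATIONAL INEQUALITY PROBLEMS WITH GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Lin and Yang gave an exponential convergence theorem for stationary points of sampled expected residual minimization (ERM) problems arising from stochastic mixed variational inequalities in $R^n$. Their sample size estimate is linear in $n$. We prove sublinear estimates when the random mapping is a Gaussian field with Lipschitz Jacobian and the samples are independent (iid or stratified). For fixed bounds on the data and a fixed confidence level, $O(\varepsilon^{-2}n(\log\log n)^2/\log n)$ samples make every sampled stationary point in a given compact set $\varepsilon$-stationary for the true problem, whatever the convex set and the convex term are. For box constraints and a separable convex term, $O(\varepsilon^{-2}\sqrt{n\log n})$ samples suffice, and this is optimal up to the factor $\sqrt{\log n}$. We need no monotonicity, no constraint qualification and no smoothness of the convex term. Examples show that neither the Gaussian nor the product assumption can be dropped from the square-root bound.

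**Key words:** *stochastic mixed variational inequality problem, expected residual minimization, stationary point, exponential convergence, sample size, Gaussian field.*

**Mathematics Subject Classification:** *90C15, 90C33, 60G15*

---

## 1 Introduction

Let $S\subseteq R^n$ be closed and convex, and let $g$ be a proper lower semicontinuous convex function whose domain meets $S$. Let $\xi$ be a random element with law $P$ on a standard Borel space $\Xi$, and let $f:R^n\times\Xi\to R^n$. The stochastic mixed variational inequality problem (SMVIP) asks for $x\in S$ with

$$\langle f(x,\xi),y-x\rangle+g(y)-g(x)\ge0,\quad\forall y\in S,\ a.e.\ \xi. \tag{1.1}$$

One vector can rarely serve all scenarios. The ERM approach of Chen and Fukushima [4], carried over to variational inequalities by Luo and Lin [11], therefore minimizes the mean of a gap function and replaces this mean by a sample average.

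Chen, Lin and Yang [3] developed the approach for (1.1). For twice continuously differentiable and Lipschitz $g$, their main theorem [3, Theorem 4.4] gives an exponentially small bound on the probability that a sampled stationary point is $\varepsilon$-far from the true stationary set. Under metric regularity and a sub-Gaussian condition with parameter $\varrho$, they follow Xu [17] and obtain, for confidence $1-\beta$, the sample size [3, Remark 4.5]

$$N\ge\frac{O(1)\varrho^2}{\varepsilon^2}\Big[n\log\frac{\mathrm{const}}{\varepsilon}+\log\frac1\beta\Big]. \tag{1.2}$$

Chaining removes $\log(1/\varepsilon)$ from (1.2), but not $n$. The factor $n$ also appears in the general bounds for gradients and subgradients of Mei, Bai and Montanari [12] and Davis and Drusvyatskiy [5]. Feldman [7] showed that a linear dependence on dimension can occur even in convex stochastic optimization. Dimension-free bounds are known for generalized linear models [5, 8] and strongly convex problems [14], but the ERM problem is in general neither. Recent results for variational inequalities [13] and nonsmooth integrands [15] establish consistency under weak assumptions.

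In this paper the bracket in (1.2) is replaced by $V+\log(1/\beta)$, and $\varrho$ by a bound on the data. The table lists $V$, together with a lower bound $V'$ on the best possible value, up to absolute constants.

| Case | Hypotheses besides (A1)–(A3) below | $V$ | $V'$ |
|---|---|---|---|
| (a) | none | $n$ | $n$ |
| (b) | (G): $f$ is Gaussian | $n(\log\log n)^2/\log n$ | $n/\log^6n$ |
| (c) | (G), and (B): $S$ and $g$ split into blocks of size at most $d$ | $\sqrt{nd\log(en/d)}$ | $\sqrt n$ |

Case (a) is standard and serves for comparison. To our knowledge, (b) and (c) are new. Case (c) with $d=1$ covers complementarity problems, box constraints and $\ell_1$ terms. The field $f$ may be nonlinear in $x$ and may have any covariance structure. In particular, it may contain a common random factor of unit size, in which case $\varrho$ is typically of order one and (1.2) is at least linear in $n$.

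Our hypotheses are weaker than those of [3] with respect to $g$, but they are not weaker in every respect. We assume a Lipschitz rather than a calm Jacobian, and we do not treat dependent quasi-Monte Carlo point sets.

Section 2 describes the ERM problem. Section 3 contains the main estimate for its approximation. Section 4 proves exponential convergence and the lower bounds.

Throughout, $n\ge3$, and $c,C$ denote positive absolute constants. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Put $\bar g=g$ on $S$ and $\bar g=+\infty$ elsewhere, and let

$$p(v):=\arg\min_y\{\bar g(y)+\tfrac12\|y-v\|^2\}.$$

This map is nonexpansive. As in [3], we consider stationary points in a nonempty compact set $X$. We take $X$ inside the unit ball, which is only a normalization (see Section 2).

**Assumption (A1).** The mapping $f$ is measurable in $\xi$ and continuously differentiable in $x$, with Jacobian $J(x,\xi)$. The supremum of $\|f\|+\|J\|$ over any bounded set of $x$ is square integrable.

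Let $K_f(\xi)$ be the least number that bounds $\|f(\cdot,\xi)\|$, $\|J(\cdot,\xi)\|$ and the Lipschitz constants of $f(\cdot,\xi)$ and $J(\cdot,\xi)$ on $X$. Put $K:=1+\|p(0)\|+K_f$.

**Assumption (A2).** There are a probability measure $P_0$, with expectation $E_0$, and numbers $\Lambda\ge1$, $\kappa>0$ such that $P\le\Lambda P_0$ and $E_0\exp(K^2/\kappa^2)\le2$.

The next two conditions are imposed only where stated.

**(G)** Under $P_0$, the vectors $f(x,\xi)$, $x\in R^n$, are jointly Gaussian.

**(B)** $\bar g(x)=\sum_j\bar g_j(x_j)$ for a partition of $x$ into blocks $x_j$ of size at most $d\le n$.

The basic case is $P=P_0$ and $\Lambda=1$. Allowing $\Lambda>1$ includes Gaussian models conditioned on an event of probability at least $1/\Lambda$, such as monotonicity of $f$.

## 2 ERM Reformulation for SMVIP

Following [3, 9], the regularized gap function with parameter $\alpha>0$ is

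$$r_\alpha(x,\xi):=\max_{y\in S}\{\langle f(x,\xi),x-y\rangle+g(x)-g(y)-\tfrac\alpha2\|x-y\|^2\},$$

and the ERM problem is

$$\min_{x\in S}\ \theta(x):=E[r_\alpha(x,\xi)]. \tag{2.1}$$

The substitution $x=x_0+D\tilde x$, $\tilde f=f/(\alpha D)$, $\tilde g=g/(\alpha D^2)$ turns $r_\alpha$ into $\alpha D^2\tilde r_1$. Thus we may assume that $\alpha=1$ and that $X$ lies in the unit ball. Define

$$H(x,\xi):=f(x,\xi)-(I-J(x,\xi))^T\big(x-p(x-f(x,\xi))\big),\qquad \bar H(x):=E[H(x,\xi)].$$

**Lemma 2.1.** *We have $r_1=g+\varphi$, where $\varphi(\cdot,\xi)$ and $E[\varphi(\cdot,\xi)]$ are continuously differentiable with gradients $H(\cdot,\xi)$ and $\bar H$. On $X$, the map $H(\cdot,\xi)$ is bounded by $3K^2$ and is $5K^2$-Lipschitz.*

*Proof.* The Moreau envelope $e(v):=\min_y\{\bar g(y)+\frac12\|y-v\|^2\}$ has gradient $v-p(v)$. Completing the square gives $\varphi=\frac12\|f\|^2-e(x-f)$, whose gradient is $H$. By (A1), we may differentiate under the expectation. On $X$, we have $\|I-J\|\le K$, and $x-p(x-f)$ has norm and Lipschitz constant at most $2K$. The stated bounds follow. □

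The stationary set of (2.1) and the stationarity residual are therefore

$$T^*:=\{x\mid0\in\bar H(x)+\partial\bar g(x)\},\qquad R(x):=\operatorname{dist}(0,\bar H(x)+\partial\bar g(x)).$$

We call $x$ *$\varepsilon$-stationary* if $R(x)\le\varepsilon$. For smooth $g$, the inclusion defining $T^*$ is $0\in\nabla\theta(x)+N_S(x)$, as in [3, (4.1)]. With the convention $\inf\emptyset=+\infty$, let

$$\eta(\varepsilon):=\inf\{R(x)\mid x\in X,\ \operatorname{dist}(x,T^*)\ge\varepsilon\}.$$

**Lemma 2.2.** *$\eta(\varepsilon)>0$ for every $\varepsilon>0$.*

*Proof.* Otherwise there are $x^k\to x$ in $X$ with $R(x^k)\to0$ and $\operatorname{dist}(x^k,T^*)\ge\varepsilon$. Since $\bar H$ is continuous and $\partial\bar g$ has closed graph, $x\in T^*$. This is a contradiction. □

## 3 Monte Carlo Method

**Assumption (A3).** The samples $\xi^1,\dots,\xi^N$ are independent, and the average of their laws is $P$.

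This covers iid sampling and stratified sampling with one point in each of $N$ equally likely cells. The approximation problem is

$$\min_{x\in S}\ \frac1N\sum_{i=1}^Nr_1(x,\xi^i). \tag{3.1}$$

Put $H^N:=\frac1N\sum_iH(\cdot,\xi^i)$. The stationary set of (3.1) is $T^N:=\{x\mid0\in H^N(x)+\partial\bar g(x)\}$. Clearly

$$R(x)\le\Delta_N:=\sup_{y\in X}\|H^N(y)-\bar H(y)\|,\quad\forall x\in T^N\cap X. \tag{3.2}$$

Our aim is to bound $E\Delta_N$. In Lemmas 3.1 and 3.2 and Proposition 3.4, the samples are iid with law $P_0$, and all expectations refer to this law. We write

$$D_Nh:=\sum_{i=1}^N\big(h(\xi^i)-Eh\big).$$

The first lemma follows from symmetrization, the sub-Gaussian maximal inequality and Dudley's entropy bound; see [16, Sections 2.2 and 2.3].

**Lemma 3.1.** *Let $F$ be square integrable, and let $Z$ be a subset of the ball of radius $2$ in $R^{2n}$.*

(i) *If $|h_1|,\dots,|h_M|\le F$, then $E\max_j|D_Nh_j|\le C\|F\|_{L^2}\sqrt{N\log(2M)}$.*

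(ii) *If $|h_z|\le F$ and $|h_z-h_{z'}|\le F\|z-z'\|$ on $Z$, then $E\sup_z|D_Nh_z|\le C\|F\|_{L^2}\sqrt{Nn}$. Moreover, for $0<\delta\le1/2$,*

$$E\sup_{\|z-z'\|\le\delta}|D_N(h_z-h_{z'})|\le C\|F\|_{L^2}\,\delta\sqrt{Nn\log(1/\delta)}.$$

For a set $\mathcal M$ of matrices, let $w(\mathcal M):=E\sup_{M\in\mathcal M}\operatorname{tr}(M^TG)$ be its Gaussian width, where $G$ has iid standard normal entries.

**Lemma 3.2.** *Let $\omega=\omega(\xi)$ be standard Gaussian in $R^q$, and put $\hat\omega:=(1,\omega)$. Let $\mathcal M$ be a set of $k\times(q+1)$ matrices with $\|M\|_F\le1$. Let $\mathcal H$ be a finite set of $1$-Lipschitz functions on $R^k$ that vanish at $0$. With $b:=1+w(\mathcal M)+\sqrt{\log|\mathcal H|}$,*

$$E\sup_{h\in\mathcal H,\,M\in\mathcal M}|D_N[h(M\hat\omega)]|\le C\sqrt N\,b,\qquad E\sup_{h\in\mathcal H,\,M\in\mathcal M}|D_N[h(M\hat\omega)^2]|\le C(\sqrt N\,b+b^2).$$

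*Proof.* We use the following bounds [6, Theorems 3.2 and 5.5]. Let $\mathcal F$ be a class whose members have sub-Gaussian norm $\|\cdot\|_{\psi_2}$ at most $1$, and let $\gamma:=\gamma_2(\mathcal F,\|\cdot\|_{\psi_2})$ be Talagrand's functional. For $t\ge1$, each of

$$\sup_{\phi\in\mathcal F}|D_N\phi|\le C\sqrt N(\gamma+\sqrt t),\qquad\sup_{\phi\in\mathcal F}|D_N\phi^2|\le C\big(\sqrt N(\gamma+\sqrt t)+\gamma^2+t\big)$$

holds with probability at least $1-e^{-t}$.

For any matrix $M$, the variable $\|M\hat\omega\|$ has $\psi_2$-norm at most $C\|M\|_F$. For fixed $h$, the class $\{h(M\hat\omega)\mid M\in\mathcal M\}$ therefore has $\psi_2$-radius at most $C$, and its $\gamma_2$-functional is at most $C\gamma_2(\mathcal M,\|\cdot\|_F)$. The majorizing measure theorem [18, Theorem 8.6.1] gives $\gamma_2(\mathcal M,\|\cdot\|_F)\le Cw(\mathcal M)$. A union bound over $\mathcal H$ and integration of the tails finish the proof. □

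**Definition 3.3.** A function $\Gamma$ on a Euclidean space is *admissible* if $\Gamma(0)=0$ and

$$|\Gamma(y)-\Gamma(y')|\le(\|y\|+\|y'\|)\|y-y'\|,\quad\forall y,y'.$$

If $\Gamma$ is admissible, then so is $\rho^{-2}\Gamma(\rho\,\cdot)$ for every $\rho>0$. Moreover,

$$\Gamma=9h^2-2\|\cdot\|^2,\quad\text{where } h:=\tfrac13\big(\Gamma+2\|\cdot\|^2\big)^{1/2}\text{ is $1$-Lipschitz and }h(0)=0. \tag{3.3}$$

Indeed, $3h(y)\ge\|y\|$ and $9|h(y)^2-h(y')^2|\le3(\|y\|+\|y'\|)\|y-y'\|$.

The next proposition is the core of the paper. For each parameter value, we split a Gaussian vector according to the spectrum of its own covariance. The directions of small variance are handled by concentration and a union bound, a combination also used by Bubeck and Sellke [2]. The directions of large variance change with the parameter, but we show that together they form a set of small Gaussian width. For quadratic $\Gamma$, the process is a Gaussian chaos, for which related chaining bounds appear in [10].

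**Proposition 3.4.** *Let $Z$ be as in Lemma 3.1, and let $(Y_z)_{z\in Z}$ be a Gaussian process with values in $R^{2n}$. Suppose that*

$$\|Y_z\|\le L,\qquad\|Y_z-Y_{z'}\|\le L\|z-z'\|,\qquad Ee^{L^2}\le2.$$

*If $\Gamma$ is admissible, then for all $N\ge1$,*

$$E\sup_{z\in Z}|D_N\Gamma(Y_z)|\le C\sqrt{NV} \tag{3.4}$$

*with $V=n(\log\log n)^2/\log n$. Suppose in addition that $\Gamma(y)=\sum_j\Gamma_j(y_j)$, with admissible $\Gamma_j$ and at most $n$ disjoint blocks $y_j$ of size at most $2d$. Then (3.4) holds with $V=\sqrt{nd\log(en/d)}$.*

*Proof.* **Step 1: discretization and splitting.** Let $0<\delta\le1/2$ and $\ell:=2n\log(6/\delta)$. Choose a $\delta$-net $Z_0\subseteq Z$ with $|Z_0|\le e^\ell$. By Lemma 3.1(ii) with $F=2L^2$, replacing $Z$ by $Z_0$ costs at most $C\delta\sqrt{N\ell}$.

Since $Z_0$ is finite, we can write $Y_z=m_z+A_z\omega$ for all $z\in Z_0$, with one standard Gaussian vector $\omega\in R^q$. From $EL^2\le1$ we get

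$$\|m_z\|\le1,\qquad\|A_z\|_F\le1,\qquad\|A_z\omega\|\le L+1.$$

Let $\Pi_z$ be the spectral projector of $A_zA_z^T$ for the eigenvalues greater than $\delta^2$. Put

$$U_z:=m_z+\Pi_zA_z\omega,\qquad W_z:=(I-\Pi_z)A_z\omega,\qquad\Phi_z(y):=E\,\Gamma(y+W_z).$$

For each $z$, the vectors $U_z$ and $W_z$ are independent, and both have norm at most $L+2$. Moreover, $\operatorname{Cov}W_z\preceq\delta^2I$ and $E\|W_z\|^2\le1$. We have

$$D_N\Gamma(Y_z)=B_z+D_N\Phi_z(U_z),\qquad B_z:=\sum_i\big(\Gamma(U_z^i+W_z^i)-\Phi_z(U_z^i)\big),$$

where the superscript $i$ means evaluation at $\xi^i$.

**Step 2: directions of small variance.** We claim that

$$E\max_{z\in Z_0}|B_z|\le C\delta\sqrt{N\ell}. \tag{3.5}$$

For $\rho\ge1$, let $\Omega_\rho:=\{\sum_i(L^i+2)^2\le\rho^2N\}$. By the Jensen and Markov inequalities, its complement has probability at most $C\rho^{-4}$.

Fix $z$, and condition on a value of $\mathbf U:=(U_z^i)_i$ with $\|\mathbf U\|\le\rho\sqrt N$. Put $\mathbf W:=(W_z^i)_i$ and $F(v):=\sum_i\Gamma(U_z^i+v^i)$. Then $B_z=F(\mathbf W)-EF(\mathbf W)$. The Cauchy–Schwarz inequality gives

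$$|F(v)-F(v')|\le(2\rho\sqrt N+\|v\|+\|v'\|)\|v-v'\|.$$

Let $\tilde F$ be the composition of $F$ with the projection onto the ball of radius $\rho\sqrt N$. It is $4\rho\sqrt N$-Lipschitz. By Gaussian concentration [1, Theorem 5.6],

$$Prob\{|\tilde F(\mathbf W)-E\tilde F(\mathbf W)|>4\rho\delta\sqrt N\,t\}\le2e^{-t^2/2}.$$

Put $\zeta:=(\|\mathbf W\|-\rho\sqrt N)_+$. Since $E\|\mathbf W\|\le\sqrt N$, the Gaussian Poincaré inequality gives $E\zeta^2\le\operatorname{Var}\|\mathbf W\|\le\delta^2$. Hence

$$|EF(\mathbf W)-E\tilde F(\mathbf W)|\le E[(4\rho\sqrt N+\zeta)\zeta]\le5\rho\delta\sqrt N.$$

On $\Omega_\rho$, we have $\|\mathbf U\|\le\rho\sqrt N$ and $F(\mathbf W)=\tilde F(\mathbf W)$. Removing the conditioning, we obtain

$$Prob\big(\Omega_\rho\cap\{|B_z|>\rho\delta\sqrt N(5+4t)\}\big)\le2e^{-t^2/2}.$$

Take $t=\sqrt{2\ell}+\rho$ and sum over $Z_0$. This yields

$$Prob\{\max_z|B_z|>C\rho^2\delta\sqrt{N\ell}\}\le2e^{-\rho^2/2}+C\rho^{-4}.$$

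Integration with respect to $\rho^2$ proves (3.5).

Next let $\bar W_z$ be the projection of $W_z$ onto the unit ball, and put $\bar\Phi_z(y):=E\,\Gamma(y+\bar W_z)$. As above, $E\|W_z-\bar W_z\|^2\le\delta^2$, so $|\Phi_z(y)-\bar\Phi_z(y)|\le(2\|y\|+3)\delta$. Applying Lemma 3.1(i) to these differences and collecting the estimates, we get

$$E\sup_{z\in Z}|D_N\Gamma(Y_z)|\le C\delta\sqrt{N\ell}+E\max_{z\in Z_0}|D_N\bar\Phi_z(U_z)|. \tag{3.6}$$

**Step 3: directions of large variance.** Let

$$\mathcal T:=\{A_z^Tv\mid z\in Z_0,\ \|v\|\le1/\delta\}.$$

Then $\sup_{t\in\mathcal T}|\langle t,\omega\rangle|\le(L+1)/\delta$, so the second moment of this supremum is at most $4/\delta^2$.

If $v$ lies in the range of $\Pi_z$, then $\|A_z^Tv\|\ge\delta\|v\|$. Consequently,

$$A_z^Tv\in\|A_z^Tv\|\cdot\mathcal T,\quad\forall v\in\operatorname{range}\Pi_z. \tag{3.7}$$

Let $\mathcal M_k$ consist of the $k\times(q+1)$ matrices of Frobenius norm at most $1$ whose rows have the form $(a_l,\tau_lt_l^T)$, where $t_l\in\mathcal T$, $\|a\|\le1$ and $\|\tau\|\le1$. With independent copies $\omega_l$ of $\omega$, the Cauchy–Schwarz inequality gives

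$$w(\mathcal M_k)\le\sqrt k+\Big(\sum_{l=1}^kE\sup_{t\in\mathcal T}\langle t,\omega_l\rangle^2\Big)^{1/2}\le\frac{3\sqrt k}\delta. \tag{3.8}$$

**Step 4: the block case.** The function $\bar\Phi_z(U_z)$ is an average, over deterministic $v$ with $\|v\|\le1$, of the functions

$$\Gamma(U_z+v)=\Gamma(M\hat\omega),\qquad M:=[\,m_z+v,\ \Pi_zA_z\,],\qquad\|M\|_F^2\le5.$$

Let $M_j$ consist of the rows of $M$ in block $j$. Let $\rho_j^2$ be the least positive multiple of $1/n$ with $\rho_j^2\ge\|M_j\|_F^2$. Then $\sum_j\rho_j^2\le6$. By (3.7), $M_j/\rho_j$ belongs to $\mathcal M_{2d}$ after padding with zero rows. Furthermore,

$$\Gamma(M\hat\omega)=\sum_j\rho_j^2\,\Gamma_{j,\rho_j}\big((M_j/\rho_j)\hat\omega\big),\qquad\Gamma_{j,\rho}:=\rho^{-2}\Gamma_j(\rho\,\cdot).$$

As $z$ and $v$ vary, at most $5n^2$ functions $\Gamma_{j,\rho_j}$ occur. Write each of them as in (3.3). Lemma 3.2 and (3.8) give

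$$E\max_z|D_N\bar\Phi_z(U_z)|\le C(\sqrt N\,b+b^2),\qquad b:=\sqrt d/\delta+\sqrt{\log n}.$$

Put $\lambda:=\log(en/d)$ and $\delta:=\frac12(d/(n\lambda))^{1/4}$. Then $\ell\le Cn\lambda$, so both $\delta^2\ell$ and $b^2$ are at most $C\sqrt{nd\lambda}=CV$. For $N\ge V$, (3.4) now follows from (3.6). For $N<V$, the left side of (3.4) is at most $2N\,EL^2\le2\sqrt{NV}$.

**Step 5: the general case.** The rank of $\Pi_z$ is at most $k:=\lfloor\delta^{-2}\rfloor$. Let $O_z$ be a $k\times2n$ matrix whose nonzero rows form an orthonormal basis of the range of $\Pi_z$. Put $y_z:=O_zA_z\omega$. Then $U_z=m_z+O_z^Ty_z$ and $\|y_z\|\le L+1$. By (3.7), $[0,O_zA_z]\in\mathcal M_k$.

The function $\phi_z(y):=\bar\Phi_z(m_z+O_z^Ty)-\bar\Phi_z(m_z)$ vanishes at $0$ and satisfies

$$|\phi_z(y)-\phi_z(y')|\le(4+\|y\|+\|y'\|)\|y-y'\|.$$

It is therefore $(4/\delta)$-Lipschitz on the ball of radius $1/\delta$ in $R^k$.

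The class of all $(4/\delta)$-Lipschitz functions on this ball that vanish at $0$ contains a uniform $\delta$-net $\mathcal H$ with

$$\log|\mathcal H|\le(48/\delta^3)^k\log(C/\delta^3).$$

To see this, record the values on a $(\delta^2/16)$-net of the ball, rounded down to multiples of $\delta/2$, and keep one function for each record. Extend the members of $\mathcal H$ to $R^k$ by composing them with the projection onto the ball. For each $z$, there is then $h_z\in\mathcal H$ with

$$|\phi_z(y_z)-h_z(y_z)|\le\delta+7\|y_z\|^2\,1_{\{\|y_z\|>1/\delta\}}\le8\delta(L+1)^3.$$

Apply Lemma 3.1(i) to these differences, and Lemma 3.2 to $(\delta/4)\mathcal H$ and $\mathcal M_k$. For an absolute constant $C_0\ge1$, we obtain

$$E\max_z|D_N\bar\Phi_z(U_z)|\le C\delta\sqrt{N\ell}+\sqrt N\exp\big(C_0\delta^{-2}\log(1/\delta)\big).$$

For large $n$, choose $\delta^2:=2C_0\log\log n/\log n$. The exponential is then at most $n^{1/4}$, and $\delta^2\ell\le Cn(\log\log n)^2/\log n$. Thus (3.6) gives (3.4). For bounded $n$, (3.4) follows from Lemma 3.1(ii). □

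**Theorem 3.5.** *Assume (A1)–(A3). In each of the cases (a), (b), (c), with $V$ as in the table,*

$$E\Delta_N\le C\kappa^2\sqrt{\Lambda V/N}.$$

*Proof.* First let the samples be iid with law $P_0$. For $z=(x,u)$ with $x\in X$ and $\|u\|\le1$, put $h_z:=\langle u,H(x,\cdot)\rangle$. We show that

$$E_0\sup_z|D_Nh_z|\le C\kappa^2\sqrt{NV},\quad\forall N\ge1. \tag{3.9}$$

In case (a), this follows from Lemmas 2.1 and 3.1(ii). In cases (b) and (c), set

$$Y_z=(a,b):=\big(x-f(x,\xi),\ u-J(x,\xi)u\big).$$

This process is Gaussian, because $J$ is a limit of difference quotients of $f$. Its norm and its Lipschitz constant in $z$ are at most $3K$. We have

$$h_z=\langle u,x-a\rangle-\langle b,x-p(0)\rangle+\Gamma(a,b),\qquad\Gamma(a,b):=\langle b,p(a)-p(0)\rangle.$$

The first two terms are affine in $Y_z$, with a coefficient vector of norm at most $2\kappa$. The process $N^{-1/2}D_NY_z$ has the same law as $Y_z-E_0Y_z$. Hence these terms contribute at most $C\kappa^2\sqrt N$.

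The function $\Gamma$ is admissible since $p$ is nonexpansive. Under (B), $p$ acts blockwise, so $\Gamma$ is a sum of admissible functions of the blocks $(a_j,b_j)$. Proposition 3.4, applied to $Y_z/(3\kappa)$ and $(3\kappa)^{-2}\Gamma(3\kappa\,\cdot)$ with $L=K/\kappa$, proves (3.9).

We pass to (A3) by Le Cam's Poissonization device. Write $H_\xi:=H(\cdot,\xi)$, let $\|\cdot\|_X$ be the supremum norm on $X$, and let $\sigma_i,\sigma_{ij}$ be independent random signs. By (3.9) and desymmetrization [16, Lemma 2.3.6], iid samples from $P_0$ satisfy

$$a_k:=E_0\Big\|\sum_{i\le k}\sigma_iH_{\xi^i}\Big\|_X\le2E_0\sup_z|D_kh_z|+\sqrt k\,\|E_0H_\xi\|_X\le C\kappa^2\sqrt{kV}.$$

Now let the samples satisfy (A3). Take independent copies $\xi^{ij}$ of $\xi^i$ and independent Poisson variables $\pi_i$ of mean $1$. Symmetrization, followed by Jensen's inequality conditionally on $(\sigma_{i1},\xi^{i1})_i$, gives

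$$N\,E\Delta_N\le2E\Big\|\sum_i\sigma_{i1}H_{\xi^{i1}}\Big\|_X\le\frac2{1-e^{-1}}E\Big\|\sum_i\sum_{j\le\pi_i}\sigma_{ij}H_{\xi^{ij}}\Big\|_X.$$

The points in the last sum form a Poisson process of intensity $NP$. Add an independent Poisson process of intensity $N(\Lambda P_0-P)$, with independent signs. By Jensen's inequality, the expected norm does not decrease. It becomes $Ea_\pi$, where $\pi$ is Poisson with mean $\Lambda N$. Finally, $Ea_\pi\le C\kappa^2\sqrt{\Lambda NV}$. □

## 4 Exponential Convergence of Stationary Points

**Lemma 4.1** (Uniform exponential convergence of gradients)**.** *Under the hypotheses of Theorem 3.5, for all $\eta>0$ and $N\ge1$,*

$$Prob\{\Delta_N\ge\eta\}\le\Psi_N(\eta):=\exp\Big(V-cN\min\Big\{\frac{\eta^2}{\Lambda\kappa^4},\frac\eta{\kappa^2}\Big\}\Big).$$

*Proof.* We use Yurinskii's martingale argument. Let $d_i$ be the martingale differences of $N\Delta_N$ obtained by revealing the samples in order. Then $|d_i|\le3K(\xi^i)^2+3EK(\xi^i)^2$. By (A2) and (A3), for every integer $k\ge2$,

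$$\sum_iE\big[|d_i|^k\,\big|\,\xi^1,\dots,\xi^{i-1}\big]\le6^k\Lambda N\,E_0K^{2k}\le2\Lambda N\,k!\,(6\kappa^2)^k.$$

Bernstein's inequality for martingales and Theorem 3.5 now show that, for $t>0$,

$$Prob\Big\{\Delta_N>C\kappa^2\Big(\sqrt{\Lambda(V+t)/N}+t/N\Big)\Big\}\le e^{-t}.$$

If $\Psi_N(\eta)\ge1$, there is nothing to prove. Otherwise take $t=-\log\Psi_N(\eta)$. For small enough $c$, the threshold above is less than $\eta$. □

**Theorem 4.2** (Exponential convergence of stationary points)**.** *Assume (A1)–(A3), and let*

(a) *$V=n$ in general;*

(b) *$V=n(\log\log n)^2/\log n$ if (G) holds;*

(c) *$V=\sqrt{nd\log(en/d)}$ if (G) and (B) hold.*

*Then, for every $\varepsilon>0$ and $N\ge1$, we have $\eta(\varepsilon)>0$ and*

$$Prob\{\exists x\in T^N\cap X:\ R(x)\ge\varepsilon\}\le\Psi_N(\varepsilon),$$

$$Prob\{\exists x\in T^N\cap X:\ \operatorname{dist}(x,T^*)\ge\varepsilon\}\le\Psi_N(\eta(\varepsilon)).$$

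*Proof.* By (3.2), the two events are contained in $\{\Delta_N\ge\varepsilon\}$ and $\{\Delta_N\ge\eta(\varepsilon)\}$, respectively. Apply Lemmas 2.2 and 4.1. □

**Remark 4.3.** Let $\varepsilon\le\kappa^2$ and $0<\beta<1$. With probability at least $1-\beta$, all points of $T^N\cap X$ are $\varepsilon$-stationary as soon as

$$N\ge\frac{C\Lambda\kappa^4}{\varepsilon^2}\Big[V+\log\frac1\beta\Big]. \tag{4.1}$$

Suppose that the regularity condition of [3, Remark 4.5], namely $\operatorname{dist}(x,T^*)\le Q\,R(x)$, holds on $X$. Then $\eta(\varepsilon)\ge\varepsilon/Q$. For $\varepsilon\le Q\kappa^2$, the size (4.1) with $\varepsilon/Q$ in place of $\varepsilon$ therefore guarantees distance less than $\varepsilon$. For Gaussian complementarity problems, the term $n\log(\mathrm{const}/\varepsilon)$ in (1.2) thus becomes $\sqrt{n\log n}$.

We turn to lower bounds. The idea of placing exponentially many problems at separated locations comes from Feldman [7]. From now on, the samples are iid, $P=P_0$, $X$ is the unit ball, and $m:=\lfloor n/2\rfloor$.

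**Lemma 4.4.** *Let $\mathcal C\subseteq R^m$ be closed and convex with $0\in\mathcal C$, and let $P_{\mathcal C}$ be the projection onto it. Let $(G_a)$ be a family of at most $2^m$ random vectors in $R^m$ with $E\max_a\|G_a\|^2\le2$. Put $h_a:=\langle G_a,G_a-P_{\mathcal C}G_a\rangle$.*

*There is an SMVIP satisfying (A1), with $S=R^n$ and $K\le C(1+\max_a\|G_a\|)$, for which the following holds. For every $N$, with probability at least $0.9$, some $x\in T^N\cap X$ has*

$$R(x)\ge\frac1{2N}\max_a|D_Nh_a|.$$

*If the $G_a$ are jointly Gaussian, then (G) holds. If $\mathcal C=\{0\}$, then $g=0$.*

*Proof.* Write $x=(x',x'')\in R^{n-m}\times R^m$, and let $g(x):=\sup_{v\in\mathcal C}\langle v,x''\rangle$. Then

$$p(x)=(x',x''-P_{\mathcal C}x''),\qquad p(0)=0,\qquad\partial g(x',0)=\{0\}\times\mathcal C.$$

By volume comparison, the ball of radius $1/2$ in $R^{n-m}$ contains $2^m$ points $x_a$ at mutual distances at least $1/4$. Let $\chi$ be a smooth radial function that equals $1$ for $\|x'\|\le1/16$ and $0$ for $\|x'\|\ge1/10$. We can choose it so that $\chi$ and its first two derivatives are bounded by absolute constants. Let $y_a$ be the first coordinate of $x'-x_a$, and let $e_1$ be the first unit vector. Define

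$$f(x,\xi):=\sum_a\chi(x'-x_a)\Big(\big(20y_a-\tfrac1{20}Eh_a\big)e_1,\ -(1+y_a)G_a(\xi)\Big).$$

The summands have disjoint supports, and $|h_a|\le\|G_a\|^2$. This gives (A1) and the bound on $K$.

At $x=(x_a+ye_1,0)$ with $|y|<1/16$, the definition of $H$ yields

$$H(x,\xi)=\big(\psi(y,\xi)e_1,\ -P_{\mathcal C}((1+y)G_a)\big),$$

$$\psi(y,\xi):=400y-Eh_a+\big\langle G_a,(I-P_{\mathcal C})((1+y)G_a)\big\rangle.$$

The second block of $H^N(x)$ lies in $-\mathcal C$. Hence $x\in T^N$ whenever the sample mean of $\psi(y,\cdot)$ vanishes. The last term of $\psi$ is nondecreasing and $\|G_a\|^2$-Lipschitz in $y$, and it equals $h_a$ at $y=0$.

With probability at least $0.9$, the sample mean of $\max_a\|G_a\|^2$ is at most $20$. On this event, for each $a$, the sample mean of $\psi$ has slopes in $[400,420]$. Its value at $0$ is $D_Nh_a/N\in[-22,22]$. It therefore has a zero $y$ with

$$\frac{|D_Nh_a|}{420N}\le|y|\le\frac{22}{400}<\frac1{16}.$$

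The corresponding point $x$ lies in $T^N\cap X$. Since $E\psi(0,\xi)=0$, we get $R(x)\ge|E\psi(y,\xi)|\ge400|y|\ge|D_Nh_a|/(2N)$. □

**Theorem 4.5** (Lower bounds)**.** *For all sufficiently large $n$ and each of the cases (a), (b), (c), there is an SMVIP that satisfies the hypotheses of that case with $\Lambda=1$ and $\kappa\le C$, and has the following property. Under iid sampling, for every $N\ge n$, with probability at least $3/4$, some $x\in T^N\cap X$ has*

$$R(x)\ge c\sqrt{V'/N},$$

*where $V'$ equals $n$, $n/\log^6n$ and $\sqrt n$, respectively. In cases (a) and (c), one can take $S=R^n$ and $g=0$. In case (c), the conclusion holds for every $N\ge\sqrt n$.*

*Proof.* In each case, we construct data for Lemma 4.4 such that $\max_a\|G_a\|$ has bounded $\psi_2$-norm and

$$E\max_a|D_Nh_a|\ge c\sqrt{NV'}-C\sqrt N. \tag{4.2}$$

By the Efron–Stein inequality [1, Theorem 3.1], the variance of this maximum is at most $CN$. Since $V'\to\infty$ with $n$, Chebyshev's inequality and Lemma 4.4 then prove the theorem.

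**Case (c).** Let $s:=\lfloor\sqrt{m/3}\rfloor$ and $\mathcal C:=\{0\}$, and let $\xi$ be standard Gaussian in $R^s\subseteq R^m$. Let $(M_a)$ be a $\frac12$-net, containing $0$, of the spectral-norm unit ball of symmetric $s\times s$ matrices. It can be chosen with at most $5^{s^2}+1\le2^m$ elements. Put

$$G_a:=s^{-1/2}(I+M_a)^{1/2}\xi,\qquad\Sigma:=\frac1N\sum_i\xi^i(\xi^i)^T-I.$$

Then $D_Nh_a=(N/s)\operatorname{tr}((I+M_a)\Sigma)$. By duality, $\max_a|\operatorname{tr}(M_a\Sigma)|\ge\frac12\|\Sigma\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Comparison with $M_a=0$ gives

$$\max_a|D_Nh_a|\ge\frac N{4s}\|\Sigma\|_*.$$

We have $E\operatorname{tr}\Sigma^2=s(s+1)/N$. For $N\ge s$, the standard covariance estimate [18, Theorem 4.6.1] gives $E\|\Sigma\|^4\le C(s/N)^2$, and hence $E\operatorname{tr}\Sigma^4\le Cs^3/N^2$. By Hölder's inequality,

$$E\|\Sigma\|_*\ge\frac{(E\operatorname{tr}\Sigma^2)^{3/2}}{(E\operatorname{tr}\Sigma^4)^{1/2}}\ge\frac{c\,s^{3/2}}{\sqrt N}.$$

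Thus $E\max_a|D_Nh_a|\ge c\sqrt{Ns}$, which is (4.2).

**A tool for the other cases.** Let $a$ range over $\{0,1\}^M$, where $M\le N$. Suppose that there are $M$ disjoint events $A_k$, each of probability at least $c/M$, and functions $h$ and $b$ such that

$$h_a=h+a_kb\quad\text{and}\quad b\ge b_0>0\quad\text{on }A_k.$$

Let $N_k$ be the number of samples in $A_k$. Hölder's inequality and the first two binomial moments give $E\sqrt{N_k}\ge c\sqrt{N/M}$. Average out the signs of the samples outside $\bigcup_kA_k$, and then use Khintchine's inequality. This gives

$$E\max_a\sum_i\sigma_ih_a(\xi^i)\ge\sum_kE\Big(\sum_{\xi^i\in A_k}\sigma_ib(\xi^i)\Big)_+\ge cb_0\sqrt{NM}.$$

Since $|Eh_a|\le2$, desymmetrization yields

$$E\max_a|D_Nh_a|\ge cb_0\sqrt{NM}-C\sqrt N. \tag{4.3}$$

**Case (a).** Let $\xi$ be uniform on $[0,1]$, and partition this interval into $M:=m$ intervals $A_k$ of equal length. Take $\mathcal C:=\{0\}$ and $G_a:=a_ke_1$ on $A_k$. Then (4.3) applies with $b_0=1$.

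**Case (b).** Let $M=2^s$ be the largest power of two not exceeding $m/10$. Index the coordinates of $a\in\{0,1\}^M$ by $k\in\{\pm1\}^s$. For a unit vector $u\in R^{m-s}$, the spherical cap $\{v\mid\langle u,v\rangle\ge1/2\}$ has normalized measure at most $e^{-(m-s)/8}$. For large $n$, we can therefore choose $2^M$ unit vectors $u_a\in R^{m-s}$ with pairwise inner products at most $1/2$.

Let $\xi\sim N(0,I_s/s)$ and $\gamma:=\frac12s^{-3/2}$. Define $G_a:=(u_a,\xi)$ and

$$\mathcal C:=\{(v,y)\mid\langle u_a,v\rangle+\gamma(\langle k,y\rangle+\gamma a_k)\le\tfrac34,\ \forall a,k\}.$$

Let $A_k$ be the event that $\xi$ has sign vector $k$, $\min_l|\xi_l|\ge2\gamma$ and $\|\xi\|\le3$. By a union bound, Markov's inequality and symmetry,

$$P(A_k)\ge(1-0.8-\tfrac19)/M.$$

On $A_k$, put

$$\mu:=\frac{\frac14+\gamma\|\xi\|_1+\gamma^2a_k}{1+\gamma^2s}.$$

Since $\gamma\|\xi\|_1\le3/(2s)$, we have $0<\mu<1$ for large $s$. The projection of $G_a$ onto the half-space with index $(a,k)$ is $((1-\mu)u_a,\ \xi-\mu\gamma k)$. We check that this point lies in $\mathcal C$.

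- Its second block has sign vector $k$ and entries of modulus at least $\gamma$. Replacing $k$ by $k'\ne k$ lowers the inner product with this block by at least $2\gamma$, so the constraints $(a,k')$ hold.
- For $a'\ne a$, the left side of the constraint $(a',k')$ is at most $\frac12+\gamma\|\xi\|_1+\gamma^2\le\frac34$.

The point is therefore $P_{\mathcal C}G_a$, and $h_a=\mu(1+\gamma\|\xi\|_1)$ on $A_k$. This expression depends on $a$ only through $a_k$, with slope at least $\gamma^2/2=s^{-3}/8$. Since $M\ge cn$ and $s\le C\log n$, (4.3) gives (4.2) with $V'=n/\log^6n$. □

**Remark 4.6.** For Gaussian data with bounded $\kappa$, $\Lambda$ and $d$, Theorems 4.2 and 4.5 place the worst-case sample size for $\varepsilon$-stationarity, at confidence $1/2$ and for small $\varepsilon$, between the orders $\sqrt n/\varepsilon^2$ and $\sqrt{n\log n}/\varepsilon^2$. If either (G) or (B) is omitted, the exponent of $n$ returns from $1/2$ to $1$. We have not determined the exact logarithmic factors or the optimal dependence on a growing block size $d$.
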